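# The largest eigenvalues in eigenanalysis of genotype data under the coalescent with recombination

Claude

*Autonomous unpublished manuscript*

## Abstract

We find the limiting law of the largest eigenvalues in principal component analysis of genotypes drawn from the neutral coalescent with recombination. Let $M$ be the number of individuals and $\rho$ the scaled recombination rate. For one random-mating population and $M\ll\sqrt\rho$, the law is Fréchet rather than Tracy–Widom, because the leading components single out pairs of distant relatives. Subpopulations rise above these components only when $F_{ST}$ reaches order $\rho^{-1/2}$, and in this range additional individuals or markers do not help. Discarding a vanishing fraction of the sample lowers the threshold to $(M\rho)^{-1/2}$, up to logarithmic factors. Below that level no method can assign individuals to subpopulations.

## 1. Introduction

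Principal component analysis (PCA) of genotypes is the usual first look at population structure, and the number $K$ of subpopulations is commonly judged from the number of large eigenvalues. This requires knowing how large the eigenvalues become when there is no structure. For $M$ individuals and $N$ markers, Patterson, Price and Reich (2006) proposed the Tracy–Widom law as the null distribution. They predicted that two subpopulations become visible at divergence $F_{ST}=(MN)^{-1/2}$, and they allowed for linkage disequilibrium (LD) by fitting an effective value of $N$.

Our starting point is Bryc, Bryc and Silverstein (2013). For independent markers and unrelated individuals, they proved that the eigenvalues due to subpopulations separate from the rest, and concluded that resolution depends mainly on $M$. In HapMap data they found departures from their theory that survived LD pruning. They attributed these to cryptic relatedness and advised excluding relatives.

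In a finite population, one genealogy produces both LD and relatedness. The question is therefore what the largest eigenvalues do under the standard model of that genealogy, the coalescent with recombination. To our knowledge this has remained open. Feldman and Rosset (2026) derive a bulk and outliers from a Wright–Fisher model, but with independent loci. The test of Xu, Liu and Yao (2023) starts from a spiked matrix model. Recent Tracy–Widom theorems, such as that of Chen and Lyu (2026), assume concentration of quadratic forms. For the coalescent itself, McVean (2009) and Lehmann et al. (2026) express the covariance matrix through the genealogy. Palamara et al. (2012) and Carmi et al. (2013) describe the segments shared by pairs of chromosomes.

We answer the question and deduce the exact probability that the leading components describe subpopulations. We also prove that excluding relatives, at a suitable cutoff, makes PCA optimal up to logarithmic factors. The mechanism resembles that for heavy-tailed matrices with independent entries, whose largest entries determine their largest eigenvalues (Soshnikov, 2004; Auffinger, Ben Arous and Péché, 2009). Here all entries are dependent, and the main step is an operator-norm bound on the effect of all but the most recent ancestry.

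## 2. Methods

We sample $M$ diploid individuals, $M_r$ of them from subpopulation $r$, so there are $n=2M$ haplotypes. The chromosome is $[0,1)$, and the *particle* $(h,x)$ is position $x$ of haplotype $h$. Time runs backwards. At each time the particles are partitioned into finitely many *lineages*, initially the $n$ haplotypes. They evolve as follows (Hudson, 1983; Griffiths and Marjoram, 1997).

* Each lineage is cut at rate $\rho/2$, at a uniform position $y$, into its particles with $x<y$ and those with $x\ge y$. An empty part is discarded.
* At times $t<T$, two lineages of subpopulation $r$ merge at rate $\omega_r>0$, and lineages of different subpopulations do not merge. At times $t\ge T$, any two lineages merge at rate 1.
* Each lineage mutates at rate $\theta/2$, at a uniform position $x$. The mutation is carried by those $h$ for which $(h,x)$ lies in the lineage.

Thus the subpopulations split $T$ time units ago, and $F_{ST}$ is of order $T$ for small $T$. A single population is the case $K=1$, $T=0$, $\omega_1=1$.

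The markers are the mutations carried by some but not all haplotypes. Let $C_{ij}\in\{0,1,2\}$ be the genotype of individual $i$ at marker $j$, and let $\hat p_j$ be the sample allele frequency. Fix a nonnegative $C^2$ function $w\not\equiv0$ on $[0,1]$, and set
$$
Y_{ij}=(C_{ij}-2\hat p_j)\sqrt{w(\hat p_j)},\qquad 
\mathbf X=\frac{(M-1)\,\mathbf Y\mathbf Y^\top}{\operatorname{tr}\mathbf Y\mathbf Y^\top}.
$$
The eigenvalues of $\mathbf X$ are $\Lambda_1\ge\dots\ge\Lambda_M=0$, and the first $M-1$ have mean 1.

Haplotypes $h\ne h'$ are *related by time $t$* if, for some $x$, the particles $(h,x)$ and $(h',x)$ lie in one lineage at time $t$. Let $B_t(h,h')$ be the length of the set of such $x$, and put $B_t(h,h)=0$. Let $E_r\in\mathbb R^M$ be the indicator of subpopulation $r$, and let $\mathbf P=I-\mathbf 1\mathbf 1^\top/M$. Define
$$
\mathbf A_t(i,i')=\frac12\sum_{h\in i,\ h'\in i'}B_t(h,h'),\qquad 
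\mathbf D=2T\,\mathbf P\Big(\sum_r\omega_rE_rE_r^\top\Big)\mathbf P .
$$
Our analysis rests on the approximation
$$
\mathbf X\approx\mathbf P+\mathbf P\mathbf A_t\mathbf P+\mathbf D .
$$
The second term describes recent relatives and the third describes subpopulations.

### 2.1. Robustness to processing of the data

The limits below do not depend on $w$. The choice $w=1$ gives the centered, unnormalized data of Bryc et al. (2013, Section 4.3). Taking $w(p)=1/(p(1-p))$, tapered smoothly near 0 and 1, gives standardized common variants. Random thinning of markers only lowers $\theta$, so it has no effect on the limits while (4.1) below holds.

### 2.2. Summary

Every sufficiently large random sample contains relatives whose eigenvalues lie far outside the bulk. While $M\ll\sqrt\rho$, these eigenvalues move away from 1 in proportion to $M$, just as those of subpopulations do. A larger sample then improves resolution only if the relatives are removed.

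## 3. Results and Discussion

### 3.1. One population

For $M\ll\sqrt\rho$, Theorem 1 gives
$$
\mathbb P\big(\Lambda_1\le 1+xM/\sqrt\rho\big)\to e^{-1/(2x^2)},\qquad x>0 .
$$
The asymptotic 5% cutoff is $1+3.12\,M/\sqrt\rho$. A Tracy–Widom test with a fitted number of markers rejects with probability tending to one (Remark 4.1). For $M=\rho^\alpha$ with $1/2<\alpha<1$, the limit of $\Lambda_1$ is a staircase. It equals $3/2$ for $1/2<\alpha<2/3$, equals $2$ for $2/3<\alpha<3/4$, and so on.

### 3.2. Two subpopulations

Take equal samples from two subpopulations with $\omega_1=\omega_2=1$, so that $F_{ST}\sim T$. For $M\ll\sqrt\rho$, Theorem 2 shows that the first component separates them with limiting probability $\exp\{-1/(4\rho F_{ST}^2)\}$. Neither $M$ nor $N$ appears.

| $\sqrt\rho\,F_{ST}$ | 0.25 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|
| Probability | 0.018 | 0.368 | 0.779 | 0.939 | 0.984 |

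### 3.3. Practical comments on using the theory

For $M\ll\sqrt\rho$, each pair behind a leading component shares one long segment, of relative length about $M/\sqrt\rho$. Its kinship tends to zero, so a fixed kinship cutoff misses it. Theorem 3 uses a cutoff slightly above $\sqrt{M/\rho}$.

The model has one chromosome and no migration, and the coalescent approximation does not describe close pedigree relatives. A discontinuous allele-frequency filter is not covered. We have not optimized the powers of $\log\rho$.

## 4. Theory

Let $\rho\to\infty$ and put $L=\log\rho$. The quantities $M,\theta,T$ depend on $\rho$, while $K,w,\omega_r$ are fixed and $M_r/M\to c_r>0$. With $\gamma$ a sufficiently large absolute constant, we assume
$$
M\ge L^\gamma,\qquad \theta\ge L^\gamma\max(M,\rho/M),\qquad T=O\big(\min(\rho^{-1/2},M^{-1})\big).\tag{4.1}
$$
The last condition confines us to weak differentiation, where detection is in question.

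Put $\kappa=\sum_r\omega_rc_r^2$ and $\mathbf c=(\sqrt{c_1},\dots,\sqrt{c_K})^\top$. Let $\lambda_1\ge\dots\ge\lambda_{K-1}>0$ be the nonzero eigenvalues of
$$
\mathbf Q=(I-\mathbf c\mathbf c^\top)\operatorname{diag}(\omega_rc_r)(I-\mathbf c\mathbf c^\top).
$$
The nonzero eigenvalues of $\mathbf D$ are then $2MT(\lambda_r+o(1))$. Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$. Joint convergence refers to any fixed number of indices.

**Theorem 1.** *Consider a single population.*

*(i) If $M/\sqrt\rho\to d\in[0,\infty)$, then, jointly in distribution,*
$$
\frac{\sqrt\rho}{M}(\Lambda_j-1)\to\min\Big\{\frac1{\sqrt{2\Gamma_j}},\ \frac1{2d}\Big\},\qquad j=1,2,\dots,
$$
*where $1/0=\infty$. If $d=0$, the $j$th unit eigenvector is, up to sign, within $o_{\mathbb P}(1)$ of $(e_i+e_{i'})/\sqrt2$ for some pair of individuals $i,i'$.*

*(ii) If $\log M/\log\rho\to\alpha$, where $\frac{k-1}k<\alpha<\frac k{k+1}$ for an integer $k\ge2$, then $\Lambda_j\to(k+1)/2$ in probability for every fixed $j$.*

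**Theorem 2.** *Let $K\ge2$, $M=o(\sqrt\rho)$, $T\ge(M\rho)^{-1/2}$ and $\sqrt\rho\,T\to\tau\in[0,\infty)$. The numbers $\sqrt\rho(\Lambda_j-1)/M$ converge jointly in distribution to the largest, second largest, and subsequent members of the combined list*
$$
2\tau\lambda_1,\dots,2\tau\lambda_{K-1};\qquad \sqrt{\kappa/(2\Gamma_1)},\ \sqrt{\kappa/(2\Gamma_2)},\dots
$$
*The eigenvectors of the second group concentrate on pairs, as in Theorem 1. If $\tau>0$, those of the first group asymptotically span the centered subpopulation indicators. They are the first $K-1$ eigenvectors with limiting probability*
$$
\exp\{-\kappa/(8\tau^2\lambda_{K-1}^2)\}.
$$

**Theorem 3.** *Let $\theta\ge\rho$ and $\eta=L^\gamma\sqrt{M/\rho}\to0$. If $K\ge2$, assume $T\ge L^{\gamma+4}(M\rho)^{-1/2}$. Discard every individual $i$ with $\max_{i'}|(\mathbf X-\mathbf P)_{ii'}|>\eta$, and center the rows and columns of the remaining submatrix of $\mathbf X$.*

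*With probability tending to one, only $o(M)$ individuals are discarded, and exactly $K-1$ eigenvalues of the new matrix exceed $1+L^3\eta$. Their eigenvectors asymptotically span the centered subpopulation indicators.*

**Theorem 4.** *Move one individual to another subpopulation, keeping the other labels fixed. The law of the data changes in total variation by*
$$
O\big(M\rho\max(T,1/\rho)^2\log\rho\big).
$$
*This holds even if the data include the phased haplotypes and the genealogical tree at every position.*

**Remark 4.1.** In Theorem 1, let $s^2=(M-1)^{-1}\sum_{j<M}(\Lambda_j-1)^2$. Lemmas 2(b) and 3 below, with $t=(M\rho)^{-1/2}$, give $s=o_{\mathbb P}(\min(1,M/\sqrt\rho))$. The effective marker number $N'$ of Patterson et al. satisfies $M/N'\sim s^2$, so their cutoff at any fixed level is $1+O(s)$. Every fixed $\Lambda_j$ exceeds it with probability tending to one.

**Remark 4.2.** Suppose $ML=o(\rho)$ and $T=o((M\rho L)^{-1/2})$. By Theorem 4, the data carry asymptotically no information about an individual's label, even when all other labels are known. Theorems 3 and 4 therefore locate the threshold for recovering subpopulations within a power of $L$.

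**Conventions and tools.** We write w.h.p. for "with probability tending to one", and put $\omega=\max(1,\omega_1,\dots,\omega_K)$. Constants $C$ may change from line to line. As exponents of $L$ they are absolute and independent of $\gamma$. Matrix errors are in operator norm. The lineage process restricted to any set of particles evolves by the same rules. Besides the perturbation inequalities of Weyl and Davis–Kahan, we use three standard results.

* *Matrix Freedman inequality* (Tropp, 2011; in continuous time, Bacry, Gaïffas and Muzy, 2018). Let $\mathcal M$ be a compensated sum of symmetric $n\times n$ jumps, with continuous compensator. If the jumps have norm at most $R$ and the predictable quadratic variation has norm at most $\sigma^2$, then $\mathbb P(\sup_s\|\mathcal M_s\|>C(\sigma\sqrt z+Rz))\le2ne^{-z}$.
* *Meyer's time-change theorem* (see Brown and Nair, 1988). Counting processes with continuous compensators and no common jumps are independent unit-rate Poisson processes evaluated at their compensators.
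* *Mecke's formula* (see Last and Penrose, 2017). The expectation of a sum over tuples of distinct points of a Poisson process is the integral, against the product intensity, of the expected summand with those points added.

### 4.1. Proof of Theorems 1 and 2

At time $t$, let $u_a(x)\in\{0,1\}^n$ indicate the haplotypes whose particle at $x$ lies in lineage $a$. Thus $\sum_au_a(x)=\mathbf 1$. Put
$$
\ell_t=\max_{a,h}\int_0^1u_{a,h}(x)\,dx,\qquad \mu_t(x)=\max_a\mathbf 1^\top u_a(x).
$$

**Lemma 1.** *Let $n\le\rho$. For each $t$, outside an event whose probability decays faster than any power of $\rho$, uniformly in $t$,*
$$
\ell_t\le\frac{L^C}{1+\rho(t\wedge1)},\qquad \mu_t(x)\le L^C\big(1+n(t\wedge 1)\big)\ \text{ off a set of length }\rho^{-5}.\tag{4.2}
$$

The count of lineages in the proof is related to the one used at stationarity by Lambert, Miró Pina and Schertzer (2021).

*Proof.* Fix $k+1$ particles on one haplotype, and let $g_1\le\dots\le g_k$ be the gaps between neighbors, sorted by size. Let $r_s$ be $k+1$ minus the number of lineages they occupy at time $s$. It increases at rate at most $\omega k^2$.

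Every particle that is not leftmost in its lineage has the gap on its left spanned by that lineage. If $r_s\ge m$, at least $m$ different gaps are therefore spanned, and $r_s$ decreases at rate at least $\rho g_m/2$. Hence $y_m(s)=\mathbb E(r_s-m+1)_+$ satisfies
$$
y_m'\le-\frac{\rho g_m}{2k}\,y_m+\omega k^2\,\mathbb P(r_s\ge m-1).
$$
Let $q_m=\sup_{s\ge mt/k}\mathbb P(r_s\ge m)$, so that $q_0=1$ and $q_m\le q_{m-1}$. Integrating over a time interval of length $t/k$ gives $q_m\le\phi(g_m)q_{m-1}$, where
$$
\phi(g)=ke^{-\rho gt/(2k^2)}+\min\{1,2\omega k^3/(\rho g)\}.
$$
So all the particles are together at time $t$ with probability at most $\prod_m\phi(g_m)$. Integration over their positions yields
$$
\mathbb E\sum_a\Big(\int u_{a,h}\,dx\Big)^{k+1}\le(k+1)!\,\Big(Ck^3\Big(\frac1{\rho t}+\frac L\rho\Big)\Big)^k .
$$
Take $k=\lceil L^2\rceil$, apply Markov's inequality and sum over $h$. With $\ell_t\le1$, this proves the first bound.

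Bringing $k+1$ given particles at one position together takes $k$ merges, which has probability at most $(\omega k^2t)^k$. The number of other haplotypes sharing the lineage of $(h,x)$ at $x$ thus has $k$th factorial moment at most $(\omega k^2nt)^k$. The same choice of $k$, Fubini's theorem and $\mu_t\le n$ give the second bound. ∎

We next fix a construction of the cuts. Take independent Poisson processes $\mathcal N_h$ of intensity $\rho/2$ in position and time. An atom $(y,s)$ of $\mathcal N_h$ cuts the lineage containing $(h,y)$ at $y$, provided $h$ is the smallest haplotype whose particle at $y$ lies in that lineage. Merges, and cuts at positions where a lineage has no particle, use further independent clocks.

A cut at $y$ *hits* $h$ if the lineage contains $(h,y)$. These cuts divide $h$ into *pieces*. An individual is *clean* if neither of its haplotypes is related to any haplotype and each of its pieces is a whole lineage. The pieces of a clean individual are those determined by its own processes $\mathcal N_h$.

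**Lemma 2.** *Let $1/\rho\le t\le1$ and $s\le t$.*

*(a) If $m$ pairs of haplotypes form a forest, they are all related by time $t$ with probability at most $(Cm^3\rho t^2)^m$.*

*(b) $\mathbb E\|\mathbf A_t\|_F^2\le CM^2(L/\rho+t^2)$.*

*(c) A given individual fails to be clean at time $s$ with probability at most $CM\rho t^2L$.*

*(d) Fix a particle. With probability at most $CMtL$, its individual has no relative at time $s$ and yet its lineage contains a particle of another individual.*

*Proof.* (a) Apply the construction to the at most $2m$ haplotypes involved. Let $\mathcal Y$ consist of $0$ and the positions of their atoms up to time $t$. A related pair is related at a point of $\mathcal Y$, namely the left end of a shared interval.

Condition on the atoms and choose one point of $\mathcal Y$ for each pair. The lineages of the resulting particles merge at total rate at most $2\omega m^2$. Join two haplotypes whenever chosen particles of theirs have shared a lineage. Each merge reduces the number of connected classes by at most one, so connecting the forest needs at least $m$ merges. The probability in (a) is therefore at most $(2\omega m^2t)^m\,\mathbb E|\mathcal Y|^m$, and $\mathbb E|\mathcal Y|^m\le(Cm\rho t)^m$.

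(b) Consider the four particles of $h,h'$ at $x,y$. A merge precedes the first separating cut with probability at most $C/(1+\rho|x-y|)$. Otherwise, relatedness at both positions requires two merges, which has probability at most $Ct^2$. Integration over $x,y$ bounds $\mathbb EB_t(h,h')^2$.

(c), (d) By (a), the individual has a relative with probability at most $CM\rho t^2$. Call $(h,y)$ a *mark* if $y=0$ or $y$ is the position of an atom of $\mathcal N_h$ up to time $t$. Particles at the same position never separate. So if a maximal interval of one haplotype's particles in a lineage begins at $y$, that lineage contains a mark at $y$.

Suppose the individual has no relative but is not clean. Then one of its marks shares a lineage with another mark from which it was apart earlier. Indeed, the other mark either belongs to a different haplotype or begins a different piece.

Two particles at distance $g$ join at rate at most $\omega$ and separate at rate $\rho g/2$. They are therefore together at time $s$, after having been apart, with probability at most
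$$
\psi(g)=\omega\min\{t,2/(\rho g)\}.
$$
This remains true if finitely many deterministic atoms are added. The marks of one haplotype have intensity $\nu=\delta_0+(\rho t/2)\,dy$, and $\int\psi(|y-y'|)\,\nu(dy')\le CtL$ for every $y$. By Mecke's formula, the expected number of such pairs of marks is at most $Cn\cdot\rho t\cdot tL$. This proves (c). Replacing the first mark by a fixed particle proves (d). ∎

The next lemma is the main estimate.

**Lemma 3.** *There is an absolute constant $\beta\ge1$ with the following property. Let*
$$
\delta=\frac1{\rho t}+Mt+\sqrt{M/\theta}.
$$
*If $L^\beta\delta\to0$, then w.h.p.*
$$
\|\mathbf X-\mathbf P-\mathbf P\mathbf A_t\mathbf P-\mathbf D\|\le L^\beta\delta .
$$

*Proof.* Note that $\delta\ge2\sqrt{M/\rho}$. In particular $n\le\rho$ eventually, and $\sqrt n\,T=O(\delta)$.

*Step 1: the expected contribution of older ancestry.* Put
$$
P=I-\mathbf 1\mathbf 1^\top/n,\quad \bar u_a=Pu_a,\quad \pi_a=\mathbf 1^\top u_a/n,\quad F(u)=w(\mathbf 1^\top u/n)\,Puu^\top P .
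$$
Using the lineages at time $s$, define
$$
V_s=\int\sum_a\bar u_a\bar u_a^\top dx=P(I+B_s)P,\qquad H_s=\int\sum_aF(u_a)\,dx,\qquad W=\int_0^\infty H_s\,ds .
$$
Then $0\preceq H_s\preceq CV_s$. With independent Bernoulli$(p)$ variables $\xi_a$, define also
$$
\Psi_s=\int_0^1\!\!\int_0^1\mathbb E_\xi F\Big(\sum_a\xi_au_a(x)\Big)\frac{2\,dp}p\,dx .
$$
In Kingman's coalescent with $k$ leaves, the branch subtending a given set of $j<k$ leaves has expected length $2/(j\binom kj)=2\int_0^1p^{j-1}(1-p)^{k-j}dp$ (Fu, 1995). Hence, for $s\ge T$, $\Psi_s$ is the conditional expectation of $\int_s^\infty H$, and its drift is $-H_s$. If $w=1$, then $\Psi=V$. Symmetry and a computation of the trace give
$$
\Psi_0=\bar w_nP,\qquad \bar w_n=\bar w+O(1/n),\qquad \bar w=\int_0^12(1-p)w(p)\,dp>0 .
$$

Cuts do not change $\Psi$. A merge of $a$ and $b$ makes $\xi_a=\xi_b$. This changes $\mathbb E_\xi F$ by $p(1-p)$ times a mixed second difference in the directions $u_a,u_b$. Writing that difference as an integral of the second derivative, we see that $\Psi$ jumps by $J_{ab}=\int\Delta_{ab}(x)\,dx$, where
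$$
\begin{aligned}
\Delta_{ab}=\big\langle\, &w\,(\bar u_a\bar u_b^\top+\bar u_b\bar u_a^\top)+w'\pi_a(\bar u_bZ^\top+Z\bar u_b^\top)\\
&+w'\pi_b(\bar u_aZ^\top+Z\bar u_a^\top)+w''\pi_a\pi_bZZ^\top\big\rangle .
\end{aligned}\tag{4.3}
$$
In the average $\langle\cdot\rangle$, the variable $p$ has density $2(1-p)$, the variables $\xi_a,\xi_b$ are uniform on $[0,1]$, and the other $\xi_c$ are Bernoulli$(p)$. Here $Z=\sum_c(\xi_c-p)\bar u_c$, and $w,w',w''$ are evaluated at $\sum_c\xi_c\pi_c$.

*Step 2: bounds on the jumps.* Fix a unit vector $v=Pv$. At each position put
$$
f_a=v^\top u_a,\qquad |f|^2=\sum_af_a^2\le\mu_s(x),\qquad g_a=|f_a|+\pi_a|f| .
$$
Then $\sum_ag_a^2\le4|f|^2$, $\langle(v^\top Z)^2\rangle\le2|f|^2$ and $\|Z\|\le\sqrt n$. By (4.3),
$$
\Delta_{ab}v=P(\alpha_{ab}u_b+\alpha_{ba}u_a+z_{ab}),\qquad |\alpha_{ab}|\le Cg_a,\quad \|z_{ab}\|\le C\sqrt n(\pi_ag_b+\pi_bg_a).
$$
Both $\int u_{b,h}\,dx$ and $\int\pi_b\,dx$ are at most $\ell_s$. Cauchy–Schwarz, applied coordinatewise in the first term, gives
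$$
\Big\|\int\alpha_{ab}u_b\,dx\Big\|^2+n\Big(\int\pi_bg_a\,dx\Big)^2\le Cn\ell_s\int\pi_bg_a^2\,dx .
$$
Sum over $a,b$, using $\sum_b\pi_b=1$ and $\int|f|^2dx=v^\top V_sv$. The result is
$$
\sum_{a<b}J_{ab}^2\preceq Cn\ell_sV_s .\tag{4.4}
$$

Also $|v^\top\Delta_{ab}v|\le Cg_ag_b$ and $g_a^2\le2\mu_s(x)\big(\sum_hv_h^2u_{a,h}+\pi_a\big)$. So whenever (4.2) holds at time $s$,
$$
\|J_{ab}\|\le L^C\Big(\frac1{1+\rho(s\wedge1)}+\frac n\rho\Big).\tag{4.5}
$$

Finally, Taylor's formula gives $\langle w\rangle=\bar w+O(\mu_s/n)$. For $R_{ab}=\Delta_{ab}-\bar w(\bar u_a\bar u_b^\top+\bar u_b\bar u_a^\top)$ we get
$$
|v^\top R_{ab}v|\le C\big(\mu_s|f_af_b|/n+(\pi_ag_b+\pi_bg_a)|f|\big).
$$
At most $n$ lineages have a particle at $x$, so $\sum_ag_a\le2\sqrt n|f|$. It follows that
$$
\|R_{ab}\|\le C\mu_s^2/n,\qquad \sum_{a<b}|v^\top R_{ab}v|\le C\sqrt n\,\mu_s^2 .\tag{4.6}
$$

*Step 3: the martingale.* For $t_0\in\{0,t\}$, let $\mathcal M$ be the compensated sum of the jumps of $\Psi$ on $(t_0,L^2]$. Stop it when $\|V_s\|$ first exceeds a level $\Theta\ge1$.

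Delete its jumps and compensator at times when the state just before violates (4.2). Since $\sum_{a<b}\|J_{ab}\|\le Cn^3$ always, Lemma 1 shows that the deleted part has expected total variation smaller than any power of $1/\rho$. By (4.4), what remains has predictable quadratic variation of norm at most $L^C\Theta n/\rho$. Freedman's inequality and (4.5) give, w.h.p.,
$$
\sup_s\|\mathcal M_s\|\le L^C\Big(\sqrt{\Theta n/\rho}+\frac1{1+\rho t_0}\Big).\tag{4.7}
$$

Let $\mathbf 1_r$ indicate the haplotypes of subpopulation $r$, and put $\Omega=\sum_r\omega_rP\mathbf 1_r\mathbf 1_r^\top P$. For $s<T$, the drift of $V_s$ is $\Omega$ minus a matrix between $0$ and $\omega V_s$. For $s\ge T$ it is $-V_s$. Taking $w=1$ and $t_0=0$, we obtain
$$
0\preceq V_s\preceq P+T\Omega+\mathcal M_s
$$
up to and including the stopping time. Here $\|T\Omega\|=O(1)$. If $\Theta$ is a large enough power of $L$, then by (4.7) the right side has norm less than $\Theta$. So w.h.p. the stopping does not occur, and $\sup_{s\le L^2}\|V_s\|\le L^C$.

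Now (4.7), for the given $w$ and $t_0=t$, yields $\sup_s\|\mathcal M_s\|\le L^C\delta$ w.h.p. The matrices $\Psi_{L^2}$ and $\int_{L^2}^\infty H_s\,ds$ have expected trace $O(ne^{-L^2})$ and are negligible.

*Step 4: recent ancestry.* Put $t_1=\max(t,T)=O(1/n)$. Since $\mu_s(x)$ increases with $s$, Lemma 1 shows that w.h.p. $\mu_s(x)\le L^C$ for all $s\le t_1$, off a set of positions whose contribution is negligible.

The number of merges at a given position by time $t$ has mean at most $\omega n^2t$. The first bound in (4.6) and Markov's inequality give, w.h.p.,
$$
\Psi_t=\bar w_nP+\bar wPB_tP+O(L^Cnt).
$$
By the second bound, the drift of $\Psi_s$ for $t\le s<T$ is $\bar w\Omega+O(L^C\sqrt n)$. After $t_1$ the drift is $-H_s$, and $\int_0^{t_1}H_s\,ds=O(L^Ct_1)$. Together with Step 3, these estimates give
$$
W=\bar w_nP+\bar w(PB_tP+T\Omega)+O(L^C\delta).\tag{4.8}
$$
In particular, $\|W\|\le L^C$.

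*Step 5: markers and normalization.* Given the lineages, $G=(2/\theta)\sum_{\text{markers}}F(u)$ is a Poisson sum with mean $W$. Its terms have norm at most $Cn/\theta$, and its matrix variance is at most $(Cn/\theta)W$. Freedman's inequality gives $G=W+O(L^C\sqrt{n/\theta})$ w.h.p.

Let $\mathbf S$ be the $M\times n$ matrix that adds the two haplotypes of each individual. Then $\mathbf SP=\mathbf P\mathbf S$ and $\mathbf Y\mathbf Y^\top/\theta=\frac12\mathbf SG\mathbf S^\top$. By (4.8),
$$
\frac{\mathbf Y\mathbf Y^\top}{\theta\bar w_n}=\mathbf P+\frac{\bar w}{\bar w_n}(\mathbf P\mathbf A_t\mathbf P+\mathbf D)+O(L^C\delta).
$$
By Lemma 2(b), $\|\mathbf A_t\|_F/\sqrt M\le L\delta$ w.h.p. So $\bar w/\bar w_n$ may be replaced by 1, and the trace of the matrix is $(M-1)(1+O(L^C\delta))$. Its norm is at most $L^C$. Normalizing the trace completes the proof. ∎

**Lemma 4.** *In the setting of Theorem 1(i), or of Theorem 2 with $d=0$, take $t=L^{\beta+1}/(M\sqrt\rho)$. W.h.p. the nonzero entries of $\mathbf A_t$ link at most $L^C$ disjoint pairs of distinct individuals. The entries of these pairs, in decreasing order and multiplied by $\sqrt\rho/M$, converge jointly in distribution to $\min\{\sqrt{\kappa/(2\Gamma_j)},1/(2d)\}$.*

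*Proof.* We have $\rho t\to\infty$ and $\rho t^2\le L^C/M^2$. In Theorem 2, also $t\le T$. Lemma 2(a) bounds the number of related pairs. By Lemma 2(c), an individual fails to be clean at a given time $s\le t$ with probability at most $\varepsilon=L^C/M$.

Call a merge *visible* if the two lineages have particles at a common position. Only visible merges change $B_s$. Call a visible merge *regular* if it joins pieces of two different clean individuals.

The number of cuts that hit a haplotype by time $t$ is Poisson with mean $\rho t/2$. So w.h.p. no haplotype has more than $L^2\rho t$ pieces. Until this bound fails, the expected number of visible merges that are not regular is at most
$$
Ct\cdot L^2\rho t\cdot(n+n^2\varepsilon)\le L^C/M\to0 .
$$
After a regular merge, its two individuals are never clean again. Hence w.h.p. the related pairs are disjoint, and each nonzero entry is half the overlap of the two pieces in one regular merge.

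Fix $0<x<1/(2d)$ and put $z=2xM/\sqrt\rho$, so $z<1$ eventually. Let $U_{hh'}(s)$ count the intervals longer than $z$ into which the atoms of $\mathcal N_h$ and $\mathcal N_{h'}$ up to time $s$ divide $[0,1)$. The count of regular merges with overlap greater than $z$ has compensator
$$
\int_0^t\sum_{h<h'}\omega_{hh'}\,U_{hh'}(s)\,1\{h,h'\text{ belong to different clean individuals}\}\,ds,\tag{4.9}
$$
where $\omega_{hh'}$ is the applicable merge rate. Counting intervals by their left ends gives
$$
\mathbb EU_{hh'}(s)=e^{-\rho sz}\big(1+\rho s(1-z)\big),\qquad \int_0^\infty\mathbb EU_{hh'}(s)\,ds=\frac1{\rho z^2}.
$$
This is the known inverse-square law for shared segments (compare Palamara et al., 2012).

Since $U_{hh'}\le1/z$ and $t/z\le L^C/M^2$, dropping the indicator changes (4.9) in mean by at most $C(n+n^2\varepsilon)t/z\to0$. Without the indicator, terms for disjoint pairs are independent, so the variance is at most $Cn^3(t/z)^2\to0$. As $\rho tz\to\infty$, the mean is asymptotic to
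$$
\sum_r\frac{2\omega_rM_r^2}{\rho z^2}\to\frac\kappa{2x^2}.
$$

Thus (4.9) converges in probability to $\kappa/(2x^2)$. By the time-change theorem, the counts of overlaps in disjoint ranges converge to independent Poisson variables with the corresponding means. No overlap exceeds 1, which gives the cap $1/(2d)$. ∎

*Proof of Theorem 1(i) and Theorem 2.* Take $t$ as in Lemma 4. By (4.1), $L^\beta\delta=o(M/\sqrt\rho)$, so Lemma 3 gives
$$
\mathbf X-\mathbf P=\mathbf P\mathbf A_t\mathbf P+\mathbf D+o_{\mathbb P}(M/\sqrt\rho).
$$
The matrix $\mathbf A_t$ is supported on at most $L^C$ individuals. Hence
$$
\|\mathbf P\mathbf A_t\mathbf P-\mathbf A_t\|\le L^CM^{-1/2}\|\mathbf A_t\|=o_{\mathbb P}(M/\sqrt\rho).
$$
The entries of $\mathbf D$ are $O(T)$. Setting its rows and columns for these individuals to zero changes it by $O(L^CT\sqrt M)=o(M/\sqrt\rho)$.

What remains is block diagonal. One block has nonzero eigenvalues $2MT(\lambda_r+o(1))$. Each related pair, with entry $a$, gives eigenvalues $\pm a$ and eigenvectors $(e_i\pm e_{i'})/\sqrt2$. Lemma 4 and Weyl's inequality give the limits of the eigenvalues.

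When $d=0$, the Poisson limits are almost surely distinct from each other and from the numbers $2\tau\lambda_r$. The Davis–Kahan theorem then gives the eigenvectors. The last assertion of Theorem 2 follows from
$$
\mathbb P\big(\sqrt{\kappa/(2\Gamma_1)}<2\tau\lambda_{K-1}\big)=\exp\{-\kappa/(8\tau^2\lambda_{K-1}^2)\}. \qquad∎
$$

*Proof of Theorem 1(ii).* Take $t=L^{\beta+1}/\rho$. Lemma 3 gives $\mathbf X=\mathbf P+\mathbf P\mathbf A_t\mathbf P+o_{\mathbb P}(1)$. Put $q=\rho t^2\le L^C/\rho$. Then $Mq\to0$ and $M^{k+1}q^k\to0$. By Lemma 2(a), w.h.p.:

* no individual has its two haplotypes related;
* no two individuals have two related pairs of haplotypes;
* no $k+1$ individuals are connected by relatedness.

Each row of $\mathbf A_t$ then has at most $k-1$ nonzero entries, each at most $1/2$. Hence $\|\mathbf A_t\|\le(k-1)/2$.

For a set $S$ of $k$ individuals, let $\mathcal E_S$ be the event that their first haplotypes merge into one lineage by time $t$, before any of their lineages is cut. Since $\rho t\to\infty$,
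$$
\mathbb P(\mathcal E_S)\sim\prod_{j=2}^k\frac{j-1}{j-1+\rho}\sim\frac{(k-1)!}{\rho^{k-1}},
$$
so the expected number of these events tends to infinity.

For disjoint $S,S'$, the two processes can be coupled to independent ones until uncut lineages from the two sets merge. If such a merge occurs and both events hold, all $2k$ haplotypes are connected by relatedness. Therefore
$$
\mathbb P(\mathcal E_S\cap\mathcal E_{S'})\le\mathbb P(\mathcal E_S)^2+Cq^{2k-1}=(1+o(1))\,\mathbb P(\mathcal E_S)^2 .
$$
If $|S\cap S'|=j\ge1$, the joint probability is at most $Cq^{2k-j-1}$. Relative to the squared mean, these pairs contribute at most $L^C\rho^{j-1}/M^j\to0$.

By Chebyshev's inequality, the number of events $\mathcal E_S$ tends to infinity in probability. Each gives a separate diagonal block $\frac12(\mathbf 1\mathbf 1^\top-I)$ of $\mathbf A_t$, with eigenvalue $(k-1)/2$. Compression by $\mathbf P$ lowers its multiplicity by at most one. ∎

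### 4.2. Removing relatives: proof of Theorem 3

Take $t=L^{-4}(M\rho)^{-1/2}$. For $\gamma>\beta+4$, the error in Lemma 3 is $o(\eta)$.

By Lemma 2(a), the expected fraction of nonzero rows of $\mathbf A_t$ is $O(L^{-8})$. Applied to stars with $m=\lceil L^2\rceil$ edges, the same lemma shows that some haplotype has $m$ relatives with probability at most $n(CL^{-2})^m\to0$. So w.h.p. each row has at most $2L^2$ nonzero entries.

By Lemma 2(b), $\|\mathbf A_t\|_F\le LM/\sqrt\rho$ w.h.p. The row sums of $\mathbf A_t$ are then $O(L^2M/\sqrt\rho)$, and the entries of $\mathbf P\mathbf A_t\mathbf P-\mathbf A_t$ are $O(L^2/\sqrt\rho)$. Those of $\mathbf D$ are $O(\rho^{-1/2})$. Consequently
$$
\max_{i,i'}|(\mathbf X-\mathbf P-\mathbf A_t)_{ii'}|=o(\eta).
$$
Only individuals with a nonzero row in $\mathbf A_t$ are discarded. On the retained set, $\mathbf A_t$ has entries at most $2\eta$ and hence norm at most $4L^2\eta$.

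Restriction and centering do not increase norms, and centering on the retained set cancels the original centering. The new matrix is therefore
$$
\tilde{\mathbf P}+\tilde{\mathbf D}+O(L^2\eta),
$$
where $\tilde{\mathbf P}$ and $\tilde{\mathbf D}$ are formed from the retained individuals. The $K-1$ nonzero eigenvalues of $\tilde{\mathbf D}$ are $2MT(\lambda_r+o(1))$, and $MT\ge L^4\eta$ if $K\ge2$. The inequalities of Weyl and Davis–Kahan finish the proof. ∎

### 4.3. A limit for all methods: proof of Theorem 4

Put $t=\max(T,1/\rho)$, and let the individual have haplotypes 1 and 2. Let $\mathcal G$ be the lineage process of the other individuals up to time $T$.

For $h=1,2$, consider the predictable set of $(y,s)$, $s\le T$, at which the lineage of $(h,y)$ contains a particle of another individual. Let $\mathcal N_h'$ agree with $\mathcal N_h$ off this set, and with an independent copy of $\mathcal N_h$ on it.

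In the joint filtration, $\mathcal N_1',\mathcal N_2'$ have constant intensity $\rho/2$, and $\mathcal G$ has its usual transition rates. No two of these three processes jump together. They are therefore independent, with a joint law that does not depend on the individual's label.

By Lemma 2(d), the expected number of points at which $\mathcal N_h'$ and $\mathcal N_h$ differ before the individual acquires a relative is at most $C\rho t\cdot MtL$. Combine this with Lemma 2(c). Outside an event of probability $CM\rho t^2L$, the individual is clean at time $T$, and its pieces are those determined by $\mathcal N_1',\mathcal N_2'$.

In that case, the lineages at time $T$ and the trees at all positions up to time $T$ are a fixed function of $(\mathcal G,\mathcal N_1',\mathcal N_2')$. This function does not involve the label. Neither does the evolution after $T$, nor the placement of mutations on the trees. Under either label, the law of the data is thus within $CM\rho t^2L$ of one common law. ∎

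## 5. Conclusion

Under the neutral coalescent with recombination, cryptic relatedness determines the largest eigenvalues of a homogeneous sample. For $M\ll\sqrt\rho$ the largest has a Fréchet limit, and fitting an effective number of markers does not make the Tracy–Widom cutoff valid. In this range the leading components resolve subpopulations at divergence of order $\rho^{-1/2}$, independently of sample size. Removing relatives restores the benefit of a larger sample and brings PCA within logarithmic factors of the limit $(M\rho)^{-1/2}$ that applies to every method of assigning individuals.
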